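# Stability of Slepian–Wolf Optimality in Multiterminal Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Slepian–Wolf region remains exactly optimal for computing a symbol-wise function after a positive i.i.d. source is perturbed. The perturbation is measured as in the definition of smooth sources, and it may introduce memory. For any number of terminals and any positive product distribution $p$, we give a complete answer. Optimality survives all sufficiently small perturbations if and only if no terminal has two letters that the function treats identically, and no nontrivial tuple of alphabet permutations preserves both the function and $p$. In particular, the Slepian–Wolf region is optimal for all smooth sources with smoothness constant sufficiently close to one if and only if the function has no nontrivial symmetry. We also prove that the two-terminal condition of Han and Kobayashi, and the multiterminal sufficient condition of Watanabe, remain sufficient for all sources with memory that are sufficiently close to a given positive i.i.d. source.

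## I. Introduction

In distributed function computation, $L$ terminals encode correlated sources separately, and a decoder has to evaluate a function of them. Recovering the sources is always enough, so the Slepian–Wolf (SW) region [1] is achievable. Körner and Marton [2] showed that linear codes can do strictly better for the modulo-sum.

Han and Kobayashi [3] determined the two-terminal functions for which the SW region is optimal for every positive i.i.d. source. Kuzuoka and Watanabe [4] solved the same problem for smooth sources, in which changing one letter reduces the probability of a sequence by at most a constant factor $q$. Watanabe [6] extended their result to any number of terminals, where the answer is the class of pseudo identity functions. He also gave a recursive sufficient condition for i.i.d. sources.

These theorems quantify over a whole class of sources, and their conditions exclude familiar functions such as AND, majority and the integer sum. For excluded functions, much less is known about which sources permit an improvement. The best understood case is the modulo-sum of two i.i.d. sources. Nair and Wang [7] gave sufficient conditions for optimality of the SW region. For binary sources, Tsujino and Watanabe [8] recently proved that the classical sufficient condition $H(X_1\oplus X_2)\ge\min\{H(X_1),H(X_2)\}$ is also necessary.

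The converse method of [6] requires the function to induce conditional independence among the terminals. This happens for every function when the terminals are independent, and for special functions when the source is i.i.d. The two cases lead to the two questions of this paper.

1. The classification in [6] ignores the value of $q$. As $q$ increases to one, the source approaches the independent uniform source, where structured codes have no correlation to exploit. For which functions does the gain over SW coding become exactly zero before $q$ reaches one?
2. Memory can destroy the conclusion of the Han–Kobayashi theorem [4]. Can arbitrarily weak memory do so?

We answer the first question for all finite alphabets and any number of terminals: the gain disappears if and only if the function has no nontrivial symmetry. More generally, we give a necessary and sufficient condition around every positive product distribution (Theorem 1). The answer to the second question is no, around any fixed positive i.i.d. source. This also holds for every function covered by the multiterminal condition of [6] (Theorem 3). To our knowledge, neither question has been considered before.

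A perturbed source may have variational distance tending to one from the original, so the known converses do not transfer by continuity. We therefore need arguments that do not use conditional independence of the source. Both of our converses start from the informative structure argument of [5]. The first combines a packing argument of the kind used in differential privacy [10] with conditionally independent copies, as used for parallel repetition [11] and for Sidorenko's inequality [12]. The second changes a decoding metric one coordinate at a time, as in the comparison of product channels [13]. Our achievability scheme extends to arbitrary symmetries the multi-letter Ahlswede–Han scheme [9] that Kakishima and Watanabe proposed for the binary modulo-sum and that is analyzed in [8].

### Organization of Paper

Section II defines stability, and Section III explains the main idea on two examples. Section IV treats nearly independent sources, and Section V treats sources with weak memory. Two standard lemmas are proved in the Appendix.

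### Notations

Let $\mathcal L=\{1,\dots,L\}$ with $L\ge2$. The alphabets $\mathcal X_\ell$ are finite, and $\mathcal X_A=\prod_{\ell\in A}\mathcal X_\ell$ for $A\subseteq\mathcal L$. We write $A^c=\mathcal L\setminus A$ and $\ell^c=\{\ell\}^c$. The block length $n$ is usually suppressed: $X_A$ denotes the sequences observed by the terminals in $A$, $X_{A,i}$ their letters at time $i$, and $X=X_{\mathcal L}$. Fixed sequences are written in boldface. The Hamming distance $d_H$ counts the times at which two sequences differ. The smallest and largest values of a distribution $p$ are $p_{\min}$ and $p_{\max}$. Logarithms are natural.

## II. Problem Formulation

A source is a sequence $\mathbf P=\{P_n\}$ of distributions on $\mathcal X_{\mathcal L}^n$. It need not be stationary or ergodic. A function $f:\mathcal X_{\mathcal L}\to\mathcal V$ is applied symbol-wise, giving $f^n$. A code consists of messages $M_\ell=\varphi_\ell(X_\ell)\in\mathcal M_\ell$ and a decoder $\psi$ acting on $M=M_{\mathcal L}$.

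A rate tuple $(R_\ell)$ is achievable if some sequence of codes has $\Pr(\psi(M)\ne f^n(X))\to0$ and $\limsup\frac1n\log|\mathcal M_\ell|\le R_\ell$ for every $\ell$. The achievable tuples form a closed set $\mathcal R(\mathbf P|f)$. For the identity function this set is the SW region $\mathcal R_{\sf SW}(\mathbf P)$, which is contained in $\mathcal R(\mathbf P|f)$ for every $f$.

A source is *smooth with constant $q\in(0,1)$* [4] if $P_n(\boldsymbol x)\ge qP_n(\boldsymbol y)$ for all $n$ whenever $d_H(\boldsymbol x,\boldsymbol y)=1$. We measure perturbations in the same way.

**Definition 1 (Closeness).** Let $p$ be a positive distribution on $\mathcal X_{\mathcal L}$. A source is *$\delta$-close to $p$* if every $P_n$ is positive and

$$\left|\log\frac{P_n(\boldsymbol x)}{p^n(\boldsymbol x)}-\log\frac{P_n(\boldsymbol y)}{p^n(\boldsymbol y)}\right|\le\delta\,d_H(\boldsymbol x,\boldsymbol y)\qquad\text{for all }n,\boldsymbol x,\boldsymbol y .$$

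Such a source is smooth. For uniform $p$, being $\delta$-close is the same as being smooth with constant $e^{-\delta}$. A Markov chain is $\delta$-close to $p$ if its initial distribution and every row of its transition matrix are within a factor $e^{\pm\delta/4}$ of $p$. Any mixture of $\delta$-close sources is $\delta$-close.

**Definition 2 (Stability).** A function $f$ is *stable at $p$* if there is $\delta>0$ such that $\mathcal R(\mathbf P|f)=\mathcal R_{\sf SW}(\mathbf P)$ for every source that is $\delta$-close to $p$.

**Definition 3 (Reduced Function).** As in [6], the projection of $f$ to $A$ is
$$f_A(x_A)=(f(x_A,z):z\in\mathcal X_{A^c}).$$
We call $f$ *reduced* if $f_{\{\ell\}}$ is injective for every $\ell$.

We use two standard facts. The first is the informative structure argument of [5], [6] in entropy form.

**Lemma 1.** For a smooth source, codes for $f$ with vanishing error probability satisfy
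$$H(f_A^n(X_A)\mid M_A,X_{A^c})=o(n)$$
for every nonempty $A\subseteq\mathcal L$.

**Lemma 2.** Suppose that $H(X_A|W)=o(n)$, and let $\gamma>0$. Then the terminals in $A$ can send messages of rate $\gamma$ each, from which a decoder knowing $W$ recovers $X_A$ with vanishing error probability.

## III. An Overview of the Approach

Consider two binary sources that are nearly uniform and nearly independent.

The modulo-sum is unchanged when both inputs are complemented. Suppose that the terminals are positively correlated, however weakly, with uniform marginals. Each can describe a long block only up to complementation. The correlation tells the decoder how the two blocks are aligned, and the remaining ambiguity does not affect the function. This saves almost one bit per block.

For AND, we claim that every code can be converted into an SW code at negligible cost. By Lemmas 1 and 2, we may assume that $X_1$ is decodable from $(M_1,X_2)$. Since $X_2$ depends only weakly on $X_1$, sequences with the same message must be sparsely packed: a sequence has at most about $e^{2\delta d}$ competitors at distance $d$. The same holds for terminal 2.

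Now let each terminal replace its sequence by a random competitor, without seeing the other sequence. Say that the terminals win if they change $d$ positions and preserve every AND value. We show that the winning probability is at most $e^{-cd}$, with $c>0$ independent of $n$ and of small $\delta$. To do so, we give each terminal several copies of its input and require every combination of copies to win. At a position where the copies exhibit all letters, a winning strategy must act as a symmetry of the function. AND has none except the identity.

For small $\delta$, the decay $e^{-cd}$ outweighs the number of competitors. Hence the function values eliminate all competitors, and the decoder recovers the source.

## IV. Nearly Independent Sources

**Definition 4 (Symmetry).** A tuple $\sigma=(\sigma_\ell)$ of permutations of the alphabets acts by $\sigma x=(\sigma_\ell x_\ell)_\ell$. Let $\mathrm{Aut}(f)$ be the group of tuples with $f\circ\sigma=f$. Let $\mathrm{Aut}(f,p)$ be the subgroup of those that also satisfy $p\circ\sigma=p$.

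If $\mathrm{Aut}(f)$ is trivial, then $f$ is reduced, because exchanging two letters with the same projection is a symmetry.

**Theorem 1.** Let $p=\prod_\ell p_\ell$ be a positive product distribution. The following are equivalent.

1. The function $f$ is stable at $p$.
2. The SW region is optimal for every i.i.d. source whose distribution lies in some neighborhood of $p$.
3. The function $f$ is reduced and $\mathrm{Aut}(f,p)$ is trivial.

If these conditions fail, there is $c>0$ such that, for every $\delta\in(0,1]$, some i.i.d. source $Q$ that is $\delta$-close to $p$ admits a sum rate of at most $H(Q)-c\delta^2$.

**Remark 1.** For reduced functions and i.i.d. sources, the order $\delta^2$ is optimal. Lemma 1 shows that the individual SW bounds hold. The sum rate gain is therefore at most $\sum_\ell I(X_{\ell,1};X_{\ell^c,1})\le L\,D(Q\|p)$. By Hoeffding's lemma, this is at most $L\delta^2/8$.

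Let $q^*(f)$ be the infimum of those $q\in(0,1)$ for which the SW region is optimal for all smooth sources with constant $q$. Put $q^*(f)=1$ if there is no such $q$. By [6, Theorem 3], $q^*(f)=0$ if and only if $f$ is pseudo identity. Taking $p$ uniform in Theorem 1 identifies the opposite extreme. The explicit bound below is obtained in Section IV-C.

**Corollary 1.** We have $q^*(f)=1$ if and only if $\mathrm{Aut}(f)$ is nontrivial. If $\mathrm{Aut}(f)$ is trivial, then
$$q^*(f)\le\exp\left(-\frac1{9L(2k+1)^L}\right),\qquad k=\lceil a\log(15La)\rceil,\quad a=\max_\ell|\mathcal X_\ell| .$$

When $\mathrm{Aut}(f)$ is trivial, only the dependence between terminals has to be weak, and each terminal may have strong memory. Call a positive source *$\rho$-coupled* if the conditional law of $X_{\ell^c}$ given $X_\ell$ satisfies

$$P_n(\boldsymbol z|\boldsymbol x_\ell)\ge e^{-\rho\,d_H(\boldsymbol x_\ell,\boldsymbol y_\ell)}P_n(\boldsymbol z|\boldsymbol y_\ell)\qquad\text{for all }n,\ell,\boldsymbol x_\ell,\boldsymbol y_\ell,\boldsymbol z. \tag{1}$$

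A source that is $\delta$-close to a product distribution is $2\delta$-coupled.

**Theorem 2.** Let $\mathrm{Aut}(f)$ be trivial and $0<q<1$. There is $\rho>0$ such that the SW region is optimal for every $\rho$-coupled source that is smooth with constant $q$.

**Example 1.** A monotone Boolean function that depends on all its variables has no nontrivial symmetry. Indeed, a symmetry that flips $x_\ell$ would make the function both nondecreasing and nonincreasing in $x_\ell$. The integer sum on $\{0,\dots,a-1\}^L$, $a\ge2$, has none either: each $\sigma_\ell x_\ell-x_\ell$ would be constant, and hence zero. AND, majority of an odd number of bits and the integer sum are not pseudo identity. Thus each has a threshold $0<q^*(f)<1$. In contrast, the modulo-sum and the equality function have $q^*(f)=1$.

**Example 2.** Among Boolean functions of $L$ bits, the fraction with a nontrivial symmetry is at most $2^{L-2^{L-1}}$. Hence almost all of them have $q^*(f)<1$.

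**Example 3.** If each $p_\ell$ assigns distinct probabilities to its letters, then $\mathrm{Aut}(f,p)$ is trivial for every $f$. Thus every reduced function is stable at a generic product distribution.

### A. Reduction to a Game

For channels $K_\ell$ from $\mathcal X_\ell^n$ to itself, let the inputs $X$ and outputs $Y$ have the law

$$\mu(\boldsymbol x,\boldsymbol y)=P_n(\boldsymbol x)\prod_\ell K_\ell(\boldsymbol y_\ell|\boldsymbol x_\ell). \tag{2}$$

For a positive distribution $p$ and $d\ge1$, define the winning event

$$E_d=\{(\boldsymbol x,\boldsymbol y):\ f^n(\boldsymbol y)=f^n(\boldsymbol x),\ \ p^n(\boldsymbol y)\ge p^n(\boldsymbol x),\ \ d_H(\boldsymbol x,\boldsymbol y)=d\}.$$

**Lemma 3.** Let $f$ be reduced, and let the source be smooth and $\rho$-coupled. Suppose that, for some $c>L\rho$, we have $\mu(E_d)\le e^{-cd}$ for all $n$, all $d\ge1$ and all channels $K_\ell$. Then $\mathcal R(\mathbf P|f)=\mathcal R_{\sf SW}(\mathbf P)$.

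*Proof.* Take codes achieving $(R_\ell)\in\mathcal R(\mathbf P|f)$, and fix $\gamma>0$. Since $f$ is reduced, Lemma 1 gives $H(X_\ell|M_\ell,X_{\ell^c})=o(n)$. Use Lemma 2 to lengthen each message by rate $\gamma$, keeping the notation $\varphi_\ell,M_\ell$. There are then maps $g_\ell$ and a sequence $\varepsilon_n\to0$ with

$$\Pr(g_\ell(M_\ell,X_{\ell^c})\ne X_\ell)\le\varepsilon_n,\qquad\Pr(\psi(M)\ne f^n(X))\le\varepsilon_n .$$

Choose the channels

$$K_\ell(\boldsymbol y_\ell|\boldsymbol x_\ell)=\Pr\big(g_\ell(M_\ell,X_{\ell^c})=\boldsymbol y_\ell\mid X_\ell=\boldsymbol x_\ell\big).$$

They satisfy $\mu(E_d)\le\mu(Y\ne X)\le L\varepsilon_n$.

Call $\boldsymbol y_\ell$ *good* if $K_\ell(\boldsymbol y_\ell|\boldsymbol y_\ell)\ge\frac12$. By Markov's inequality, $X_\ell$ is good with probability at least $1-2\varepsilon_n$. Suppose that $\boldsymbol y_\ell$ is good and $\varphi_\ell(\boldsymbol y_\ell)=\varphi_\ell(\boldsymbol x_\ell)$. Summing (1) over those $\boldsymbol z$ with $g_\ell(\varphi_\ell(\boldsymbol y_\ell),\boldsymbol z)=\boldsymbol y_\ell$ gives

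$$K_\ell(\boldsymbol y_\ell|\boldsymbol x_\ell)\ge\tfrac12e^{-\rho\,d_H(\boldsymbol x_\ell,\boldsymbol y_\ell)}. \tag{3}$$

We now define an SW decoder. It lists all $\boldsymbol y$ whose components are good, whose messages are $M$, and which satisfy $f^n(\boldsymbol y)=\psi(M)$. It outputs a member of the list maximizing $p^n$, with a fixed rule for ties and for an empty list.

Let $\mathcal B_d$ be the set of source sequences $\boldsymbol x$ that belong to their own list but whose output $\boldsymbol y$ is at distance $d$ from $\boldsymbol x$. Each such pair lies in $E_d$, and (3) applies to all its components. Hence
$$\mu(E_d)\ge2^{-L}e^{-L\rho d}P_n(\mathcal B_d).$$
The error probability of the decoder is therefore at most

$$(2L+1)\varepsilon_n+2^L\sum_{d\ge1}e^{L\rho d}\min\{L\varepsilon_n,e^{-cd}\}.$$

Since $c>L\rho$, this tends to zero by dominated convergence. Thus $(R_\ell+\gamma)\in\mathcal R_{\sf SW}(\mathbf P)$, and we let $\gamma\to0$. ∎

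### B. Replication of the Game

**Lemma 4.** Let the source be $\delta$-close to a positive product distribution $p$, and let $\mu$ be as in (2). For $k\ge1$, put $N=(k+1)^L$ and $\lambda=(2k+1)^L\delta$. There is a law $\mu^*$ of pairs $(X_\ell^j,Y_\ell^j)$, $\ell\in\mathcal L$, $0\le j\le k$, with the following properties.

(a) For an event $E$, let $E^*$ be the event that $(X_\ell^{j_\ell},Y_\ell^{j_\ell})_{\ell\in\mathcal L}$ belongs to $E$ for every choice of $j_1,\dots,j_L$. Then $\mu(E)^N\le\mu^*(E^*)$.

(b) Divide the copies into the groups $j=0$ and $j\ge1$. Condition on all inputs and outputs of one group, and on the inputs of the other group at all times except $i$. Then the law of the remaining input letters is within a factor $e^{\pm\lambda}$ of $p$ if they belong to the group $j=0$, and of $p^k$ if they belong to the group $j\ge1$.

*Proof.* Start from $\mu_0=\mu$. Obtain $\mu_\ell$ from $\mu_{\ell-1}$ by replacing $Z=(X_\ell,Y_\ell)$ with $k+1$ copies that are conditionally i.i.d. given the collection $\Omega$ of all other variables present:

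$$\mu_\ell(z^0,\dots,z^k,\omega)=\mu_{\ell-1}(\omega)\prod_{j=0}^k\mu_{\ell-1}(z^j|\omega).$$

Put $\mu^*=\mu_L$. By induction, any selection of one copy per terminal has law $\mu$.

For (a), assume $\mu(E)>0$ and apply the same construction to $\nu=\mu(\cdot|E)$. Every selection then has law $\nu$, so $\nu^*(E^*)=1$. In the chain rule for divergence, step $\ell$ preserves the term for $\Omega$ and multiplies the conditional term for $Z$ by $k+1$. Hence $D(\nu_\ell\|\mu_\ell)\le(k+1)D(\nu_{\ell-1}\|\mu_{\ell-1})$, and

$$\log\frac1{\mu^*(E^*)}\le D(\nu^*\|\mu^*)\le N\,D(\nu\|\mu)=N\log\frac1{\mu(E)}.$$

For (b), we claim that $\mu_\ell$ is a product of two parts. The first is one factor $p_t^n(\boldsymbol x)K_t(\boldsymbol y|\boldsymbol x)$ for each copy of each terminal $t$. The second is a positive function $h_\ell$ of the inputs, whose logarithm changes by at most $(2k+1)^\ell\delta$ when any of the input letters at a single time are changed.

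The claim holds for $h_0=P_n/p^n$. If $\boldsymbol u$ denotes the inputs in $\Omega$, step $\ell$ gives

$$h_\ell(\boldsymbol x^0,\dots,\boldsymbol x^k,\boldsymbol u)=\frac{\prod_{j=0}^kh_{\ell-1}(\boldsymbol x^j,\boldsymbol u)}{\big(\sum_{\boldsymbol x}p_\ell^n(\boldsymbol x)h_{\ell-1}(\boldsymbol x,\boldsymbol u)\big)^k}.$$

Each of these $2k+1$ factors obeys the preceding bound, which proves the claim.

Now sum out the outputs that are not conditioned on in (b). The conditional law in question is proportional to $p$, or to $p^k$, multiplied by $h_L$. As a function of the remaining letters, $h_L$ varies by a factor of at most $e^\lambda$. ∎

Call time $i$ *covered* if $\{X_{\ell,i}^j:1\le j\le k\}=\mathcal X_\ell$ for every $\ell$. At a covered time, define maps $\sigma^{(i)}=(\sigma_\ell^{(i)})$ by $\sigma_\ell^{(i)}x=Y_{\ell,i}^j$, where $j\ge1$ is the least index with $X_{\ell,i}^j=x$. These maps depend only on the group $j\ge1$.

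**Lemma 5.** Let $f$ be reduced. On the event $E_d^*$, every covered time $i$ satisfies $\sigma^{(i)}\in\mathrm{Aut}(f)$ and $Y_{\mathcal L,i}^0=\sigma^{(i)}X_{\mathcal L,i}^0$.

*Proof.* Consider the relations $\Gamma_\ell=\{(X_{\ell,i}^j,Y_{\ell,i}^j):0\le j\le k\}$. On $E_d^*$, we have $f(x)=f(y)$ whenever $(x_\ell,y_\ell)\in\Gamma_\ell$ for all $\ell$. Since $i$ is covered, every letter has at least one image under $\Gamma_\ell$.

Suppose that $x_\ell$ and $x_\ell'$ have a common image $y_\ell$. For any $z\in\mathcal X_{\ell^c}$, choose a componentwise image $z'$. Then
$$f(x_\ell,z)=f(y_\ell,z')=f(x_\ell',z).$$
Since $f$ is reduced, $x_\ell=x_\ell'$.

Distinct letters thus have disjoint nonempty sets of images in the same finite alphabet. It follows that $\Gamma_\ell$ is the graph of a permutation, which must be $\sigma_\ell^{(i)}$. Both assertions follow. ∎

### C. Proof of Converse Part of Theorem 1

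Condition 1 clearly implies Condition 2. We prove here that Condition 3 implies Condition 1.

No nontrivial symmetry of $f$ preserves $p$. We can therefore choose $\beta\in(0,1]$ such that

$$\sum_x\sqrt{p(x)p(\sigma x)}\le e^{-2\beta}\qquad\text{for all }\sigma\in\mathrm{Aut}(f)\setminus\{\mathrm{id}\}. \tag{4}$$

Put $b=\log(p_{\max}/p_{\min})$, and choose $k\ge1$ such that

$$\sum_\ell\sum_{x\in\mathcal X_\ell}(1-p_\ell(x))^k\le\frac\beta2\,e^{-2\beta-b/2}. \tag{5}$$

The left side bounds the probability under $p^k$ that a time is not covered. Let

$$\delta=\frac{\beta}{9L(2k+1)^L}. \tag{6}$$

Apply Lemma 4 to a $\delta$-close source and arbitrary channels, noting that $\lambda\le\beta$.

Let $S$ be the set of times at which $X^0$ and $Y^0$ differ. Let $T$ be the set of covered times with $\sigma^{(i)}\in\mathrm{Aut}(f)\setminus\{\mathrm{id}\}$. Define

$$W_1=\prod_{i\in T}e^\beta\sqrt{\frac{p(\sigma^{(i)}X_{\mathcal L,i}^0)}{p(X_{\mathcal L,i}^0)}},\qquad
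W_2=\prod_{i\in S}\exp\left(-\frac\beta2+\Big(\beta+\frac b2\Big)\mathbf 1[i\text{ is not covered}]\right).$$

First condition on the group $j\ge1$. This fixes $T$ and the maps $\sigma^{(i)}$. By Lemma 4(b) and (4), the factor of $W_1$ at time $i$ has expectation at most $e^\lambda e^\beta e^{-2\beta}\le1$, given the letters of $X^0$ at all other times. Removing the factors one at a time gives $\mathbb EW_1\le1$.

Next condition on the group $j=0$, which fixes $S$. By Lemma 4(b) and (5), each factor of $W_2$ has expectation at most $e^{-\beta/2}(1+\beta/2)\le1$, given the inputs at all other times. Hence $\mathbb EW_2\le1$.

On $E_d^*$ we have $|S|=d$. Let $s$ be the number of times in $S$ that are not covered. Lemma 5 gives $|T|\ge d-s$ and

$$1\le\frac{p^n(Y^0)}{p^n(X^0)}\le e^{bs}\prod_{i\in T}\frac{p(\sigma^{(i)}X_{\mathcal L,i}^0)}{p(X_{\mathcal L,i}^0)}.$$

Thus $W_1\ge e^{\beta(d-s)-bs/2}$, and so $W_1W_2\ge e^{\beta d/2}$ on $E_d^*$. The inequalities of Markov and Cauchy–Schwarz yield

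$$\mu^*(E_d^*)\le e^{-\beta d/4}\,\mathbb E\sqrt{W_1W_2}\le e^{-\beta d/4}.$$

By Lemma 4(a), $\mu(E_d)\le e^{-\beta d/(4N)}$. The source is $2\delta$-coupled, and (6) gives $2L\delta<\beta/(4N)$. Lemma 3 shows that $f$ is stable at $p$. ∎

If $p$ is uniform and $\mathrm{Aut}(f)$ is trivial, we may take $\beta=1$ and $b=0$. For $k=\lceil a\log(15La)\rceil$, the left side of (5) is at most $Lae^{-k/a}\le1/15<e^{-2}/2$. Then (6) gives the bound in Corollary 1.

### D. Proof of Theorem 2

Let $p$ be uniform. The source is $\log(1/q)$-close to $p$, so we apply Lemma 4 with $\delta=\log(1/q)$ and $k=\max_\ell|\mathcal X_\ell|$.

Given the group $j=0$ and the inputs at all other times, any time is covered with probability at least $\kappa=e^{-\lambda}|\mathcal X_{\mathcal L}|^{-k}$. Since $\mathrm{Aut}(f)$ is trivial, Lemma 5 shows that on $E_d^*$ none of the $d$ times at which $X^0$ and $Y^0$ differ is covered. Hence $\mu^*(E_d^*)\le(1-\kappa)^d$, and $\mu(E_d)\le e^{-\kappa d/N}$. Lemma 3 applies for any $\rho<\kappa/(LN)$. ∎

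### E. Proof of Achievability Part of Theorem 1

Suppose that Condition 3 fails. We prove the last assertion of the theorem, which also shows that Condition 2 fails.

If $f$ is not reduced, take $Q=p$. One terminal can merge two letters before SW coding, which saves a positive rate independent of $\delta$.

Otherwise, $\mathrm{Aut}(f,p)$ contains an element $\sigma$ of prime order $r$. Let $J=\{\ell:\sigma_\ell\ne\mathrm{id}\}$. For $t\in\mathbb F_r^J$, let $\sigma^t$ act as $\sigma_\ell^{t_\ell}$ at each $\ell\in J$ and trivially elsewhere. Since $\sigma_\ell$ preserves $p_\ell$, every $\sigma^t$ preserves $p$.

*The source.* Choose $x^\circ$ with $\sigma_\ell x_\ell^\circ\ne x_\ell^\circ$ for all $\ell\in J$. Since $r$ is prime, the points $\sigma^tx^\circ$ are distinct. Let $O$ be the set of those with constant $t$, and define

$$Q(x)\propto p(x)\,e^{\delta\mathbf 1[x\in O]}.$$

This distribution is invariant under $\sigma$, and its i.i.d. source is $\delta$-close to $p$. For nonconstant $t$, keeping only the term $x=x^\circ$ in the second sum below gives

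$$1-\sum_x\sqrt{Q(x)Q(\sigma^tx)}=\frac12\sum_x\Big(\sqrt{Q(x)}-\sqrt{Q(\sigma^tx)}\Big)^2\ge\frac{p_{\min}\delta^2}{8e}. \tag{7}$$

*The inner code.* Let $X$ now be a block of length $m$. Let $U_\ell$ be the lexicographically first sequence in the orbit of $X_\ell$ under $\sigma_\ell$, applied to all letters simultaneously. For $\ell\in J$, write $X_\ell=\sigma_\ell^{\Theta_\ell}U_\ell$, taking $\Theta_\ell=0$ if the orbit is a singleton. Fix $\ell_0\in J$, and put $\Delta=(\Theta_\ell-\Theta_{\ell_0})_{\ell\in J}$. Since $\sigma$ is a symmetry,

$$f^m(X)=f^m(\sigma^\Delta U). \tag{8}$$

Let $G$ be the event that none of the orbits with $\ell\in J$ is a singleton. It is determined by $U$. It occurs whenever $x^\circ$ appears in the block, so $\Pr(G^c)\le(1-p_{\min})^m$. On $G$, the invariance of $Q$ makes $\Theta_{\ell_0}$ uniform given $U$. Hence

$$mH(Q)\ge H(U)+\Pr(G)\log r. \tag{9}$$

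Estimate $\Theta$ from $U$ by maximum likelihood, and form the differences. On $G$, this estimate of $\Delta$ can be wrong only if $Q^m(\sigma^tX)\ge Q^m(X)$ for some nonconstant $t$. By (7) and the Bhattacharyya bound, its error probability is at most

$$(1-p_{\min})^m+r^L\exp\big(-m\,p_{\min}\delta^2/(8e)\big).$$

Take $m=\lceil C/\delta^2\rceil$ with a sufficiently large constant $C$ independent of $\delta$. Then $\Pr(G)\ge\frac34$. Since $\Delta$ takes at most $r^L$ values, Fano's inequality also gives $L\,H(\Delta|U)\le\frac14\log r$.

*The outer code.* Over many independent blocks, the terminals convey $U$ by SW coding at sum rate $H(U)$. All terminals in $J$ also apply a common linear map over $\mathbb F_r$ to their sequences of offsets $\Theta_\ell$. By subtraction, the decoder obtains the image of each sequence of differences. With $U$ as side information, a random linear map of any rate above $H(\Delta|U)$ allows these sequences to be recovered [2], [9]. The decoder then evaluates (8).

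By (9), the resulting sum rate per letter is at most

$$\frac{H(U)+L\,H(\Delta|U)}m\le H(Q)-\frac{\log r}{2m}\le H(Q)-\frac{\log2}{2(C+1)}\,\delta^2 .\qquad∎$$

## V. Sources with Weak Memory

We now allow arbitrary dependence between the terminals in $p$ and restrict the function instead.

**Definition 5 (Splittable Function).** A reduced function $f$ is *splittable* if every $B\subseteq\mathcal L$ with $|B|\ge2$ has a partition into nonempty sets $A_1,A_2$ such that any two points of $\mathcal X_B$ with the same value of $f_B$ agree on $A_1$ or agree on $A_2$.

**Theorem 3.** A splittable function is stable at every positive distribution $p$.

The radius $\delta$ depends on $f$ and $p$. For $L=2$, splittability is exactly the Han–Kobayashi condition. By [3, Theorem 1], every function violating that condition admits an improvement over the SW region for some positive i.i.d. source. We obtain the following classification.

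**Corollary 2.** A two-terminal function is stable at every positive distribution if and only if it satisfies the Han–Kobayashi condition.

In particular, for such a function the SW region is optimal on an open set of positive Markov sources that contains all positive i.i.d. sources. In [6, Section V-C], optimality was obtained for mixtures of two i.i.d. sources with distinct laws of the function value.

For general $L$, the sufficient condition of [6, Theorem 2 and Corollary 2] is the following. There is a finite sequence of partitions of $\mathcal L$ and of local functions $e^{(i)}(x)=(e_\ell^{(i)}(x_\ell))_\ell$, with the last local function injective, such that $g^{(i)}=(f,e^{(1)},\dots,e^{(i-1)})$ satisfies two requirements:

- (i) Points with the same value of $g^{(i)}$ differ within a single part of the $i$th partition.
- (ii) For every part $C$ of that partition, $g_C^{(i)}(x_C)$ determines $(e_\ell^{(i)}(x_\ell))_{\ell\in C}$.

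**Proposition 1.** Every function satisfying this condition is splittable.

*Proof.* Suppose that $f$ is not splittable. Then there is a set $B$, possibly a singleton, such that $f_B$ is not injective and the sets $\{\ell:x_\ell\ne y_\ell\}$ with $f_B(x)=f_B(y)$ form a connected hypergraph on $B$.

We show by induction on $i$ that all these pairs satisfy $g_B^{(i)}(x)=g_B^{(i)}(y)$. This holds for $i=1$. If it holds for $i$, then (i) and connectedness place $B$ inside one part $C$. For any $z\in\mathcal X_{C\setminus B}$, we have $g_C^{(i)}(x,z)=g_C^{(i)}(y,z)$. By (ii), $e_\ell^{(i)}(x_\ell)=e_\ell^{(i)}(y_\ell)$ for all $\ell\in B$, so the claim holds for $i+1$.

The last local function forces $x=y$ for all these pairs, a contradiction. ∎

### A. Proof of Theorem 3

Fix $f$ and $p$, and write $\pi=p_{\min}$. We consider only $\delta\le1$. For nonempty $A\subseteq\mathcal L$, put

$$r_A(x,y)=\frac{p(y,x_{A^c})}{p(x)}\in[\pi,\pi^{-1}],\qquad x\in\mathcal X_{\mathcal L},\ y\in\mathcal X_A .$$

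A *weight on $A$* is a positive function $w(x,y)$ with $w(x,x_A)=1$. Given a source and a code, let $\mathcal C_A$ be the set of sequences in $\mathcal X_A^n$ that produce the messages $M_A$, and define

$$F_A(w)=\mathbb E\log\sum_{\boldsymbol y\in\mathcal C_A}\prod_{i=1}^nr_A(X_{\mathcal L,i},y_i)\,w(X_{\mathcal L,i},y_i).$$

This is nonnegative, because $\boldsymbol y=X_A$ contributes one to the sum.

Call $w$ *admissible* if there is $\delta>0$ such that $F_A(w)=o(n)$ for every $\delta$-close source and every sequence of codes for $f$ with vanishing error probability. A weight bounded above by an admissible weight is admissible. By Hölder's inequality, so is a weighted geometric mean of two admissible weights.

Call $w$ *strict* if $w(x,y)>1$ whenever $y\ne x_A$ and $f_A(y)=f_A(x_A)$. We shall prove by induction on $|A|$ that every nonempty $A$ has a strict admissible weight.

*Step 1: Weights and conditional entropy.* We have the identity

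$$H(X_A|M_A,X_{A^c})=\mathbb E\log\sum_{\boldsymbol y\in\mathcal C_A}\frac{P_n(\boldsymbol y,X_{A^c})}{P_n(X)}. \tag{10}$$

Conditioning also on $f_A^n(X_A)$ restricts the sum to sequences with $f_A^n(\boldsymbol y)=f_A^n(X_A)$. For a $\delta$-close source, each summand is within a factor $e^{\pm\delta d_H(\boldsymbol y,X_A)}$ of $\prod_ir_A(X_{\mathcal L,i},y_i)$.

Suppose that $A$ has a strict admissible weight $w$. For all sufficiently small $\delta$, strictness gives
$$H(X_A|M_A,X_{A^c},f_A^n(X_A))\le F_A(w)=o(n).$$
Together with Lemma 1, this yields

$$H(X_A|M_A,X_{A^c})=o(n). \tag{11}$$

In turn, (10) and (11) show that
$$u_\tau(x,y)=e^{-\tau\mathbf 1[y\ne x_A]}$$
is admissible for every $\tau>0$, by taking $\delta\le\tau$ as well.

If $A$ is a singleton, (11) follows directly from Lemma 1 because $f$ is reduced. Then $u_\tau$ is admissible, and it is vacuously strict. This starts the induction.

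*Step 2: Interpolation.* Let $A\subsetneq\mathcal L$ have a strict admissible weight $w$. Define $\eta>0$ by $e^{2\eta}-1=\pi^5/6$. Choose $\theta\in(0,1)$ so small that $w^\theta\ge e^{-\eta/2}$ everywhere. For sufficiently small $\tau$ and some $\zeta>1$, the admissible weight $w^\theta u_\tau^{1-\theta}$ is at least

$$v(x,y)=\begin{cases}1,&y=x_A,\\ \zeta,&y\ne x_A,\ f_A(y)=f_A(x_A),\\ e^{-\eta},&f_A(y)\ne f_A(x_A).\end{cases}$$

Hence $v$ is admissible. It depends on $x$ only through $x_A$.

*Step 3: Changing the weight.* Define

$$v'(x,y)=\begin{cases}v(x,y),&f_A(y)=f_A(x_A),\\ e^{\eta},&f_A(y)\ne f_A(x_A),\ f(y,x_{A^c})=f(x),\\ e^{-\eta}/2,&f(y,x_{A^c})\ne f(x).\end{cases}$$

We claim that $F_A(v')\le F_A(v)$. Replace $v$ by $v'$ at one time after another. For the replacement at time $i$, condition on $X_A$ and on all letters of $X_{A^c}$ except $Z=X_{A^c,i}$. This fixes $\mathcal C_A$ and all factors at other times. Every value of $Z$ has conditional probability at least $e^{-\delta}\pi\ge\pi/3$.

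Let $s(z,y)$ be the fraction of the sum, before the replacement, that comes from sequences with $y_i=y$ when $Z=z$. The terms of that sum depend on $z$ only through $r_A\in[\pi,\pi^{-1}]$. Therefore

$$s(z,y)\le\pi^{-4}s(z',y)\qquad\text{for all }z,z',y. \tag{12}$$

Since $\log(1+t)\le t$, the replacement increases the logarithm by at most

$$\sum_ys(Z,y)\left(\frac{v'(X_{\mathcal L,i},y)}{v(X_{\mathcal L,i},y)}-1\right).$$

Only letters with $f_A(y)\ne f_A(X_{A,i})$ contribute. For each of them, choose $z_y$ with $f(y,z_y)\ne f(X_{A,i},z_y)$. The ratio $v'/v$ is $\frac12$ when $Z=z_y$, and it is always at most $e^{2\eta}$. By (12), the conditional expectation of the term for $y$ is at most

$$s(z_y,y)\left(\pi^{-4}(e^{2\eta}-1)-\frac12\cdot\frac\pi3\right)=0 .$$

This proves the claim. Thus $v'$ is admissible, and it satisfies

$$v'(x,y)>1\qquad\text{whenever }y\ne x_A\text{ and }f(y,x_{A^c})=f(x). \tag{13}$$

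*Step 4: Induction.* Let $|B|\ge2$, and take $A_1,A_2$ from Definition 5. By the induction hypothesis and Steps 2 and 3, these sets have admissible weights $v_1',v_2'$ satisfying (13). For $y\in\mathcal X_B$, put

$$w(x,y)=\frac{r_{A_1}(x,y_{A_1})\,r_{A_2}(x,y_{A_2})}{r_B(x,y)}\;v_1'(x,y_{A_1})\,v_2'(x,y_{A_2}).$$

Since the encoders are separate, $\mathcal C_B=\mathcal C_{A_1}\times\mathcal C_{A_2}$. Hence
$$F_B(w)=F_{A_1}(v_1')+F_{A_2}(v_2'),$$
and $w$ is admissible.

To see that $w$ is strict, let $y\ne x_B$ and $f_B(y)=f_B(x_B)$. By splittability, we may assume that $y_{A_2}=x_{A_2}$. Then $w(x,y)=v_1'(x,y_{A_1})$, which exceeds one by (13). This completes the induction.

For $A=\mathcal L$, (11) says that $H(X|M)=o(n)$ for every sufficiently close source and every sequence of codes for $f$ with vanishing error probability. By Lemma 2, an arbitrarily small additional rate turns these codes into SW codes. ∎

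## VI. Conclusion

Near a positive product distribution, a reduced function admits an improvement over SW coding under arbitrarily small perturbations exactly when it shares a nontrivial symmetry with that distribution. Allowing the perturbation to have memory does not change this classification. Weak memory also leaves the sufficient conditions of [3] and [6] intact.

We have not determined the exact value of $q^*(f)$ when it lies strictly between zero and one, and the bound in Corollary 1 is not optimized. Stability at a given dependent distribution also remains open for general functions that are not splittable.

## Appendix

### A. Proof of Lemma 1

Let $q$ be the smoothness constant and $\varepsilon_n$ the error probability. Fix a time $i$ and $z\in\mathcal X_{A^c}$, and replace $X_{A^c,i}$ by $z$. The law of the modified sequence is at most $|\mathcal X_{A^c}|P_n/q$, so the code fails on it with probability at most $|\mathcal X_{A^c}|\varepsilon_n/q$. Its messages can be computed from $(M_A,X_{A^c})$.

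Running the decoder for every $z$ therefore recovers $f_A(X_{A,i})$ with error probability at most $|\mathcal X_{A^c}|^2\varepsilon_n/q$. Apply Fano's inequality and sum over $i$. ∎

### B. Proof of Lemma 2

By Markov's inequality, $P(X_A|W)\ge e^{-n\gamma/2}$ with probability tending to one. For each value of $W$, at most $e^{n\gamma/2}$ sequences satisfy this inequality.

Let every terminal in $A$ assign its sequences independently and uniformly to $\lceil e^{n\gamma}\rceil$ bins. An incorrect candidate matches all the bins with probability at most $e^{-n\gamma}$. The average error probability thus tends to zero, and so does that of some fixed choice of bins. ∎
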